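# Optimal Rates for Hinge Loss Classification with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical minimization of the generalized hinge loss for classification with a reject option. For classes with sup-norm entropy of order $\varepsilon^{-p}$, and under a margin condition with exponent $\alpha$, Bartlett and Wegkamp (2008) proved an oracle inequality with remainder $n^{-1/(1/\kappa+p)}$, where $\kappa=(1+\alpha)/(2+\alpha)$. We show that the sum in this exponent can be replaced by a maximum. The same estimator has remainder $n^{-1/\max\{1/\kappa,p\}}$ for every $p$, with one logarithmic factor when $p=1/\kappa$. This also improves on the rates given by localized chaining, including those for the ordinary hinge loss. The result follows from an entropy integral in which the usual square root is replaced by the power $\kappa$. For $\alpha>0$, we prove matching lower bounds for every entropy function and every leading constant between 1 and 2.

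**Keywords:** chaining, empirical risk minimization, hinge loss, margin condition, metric entropy, oracle inequality, reject option

## 1. Introduction

Let $(X,Y)$ be a random pair in $\mathcal X\times\{-1,1\}$, and write $\eta(x)=\mathbb P\{Y=1|X=x\}$. A classifier with a reject option pays 1 for a wrong label and $d\in(0,1/2]$ for declining to give one. If we predict the sign of $f(x)$ when $|f(x)|>\delta$ and decline otherwise, the risk is
$$L_{d,\delta}(f)=\mathbb P\{Yf(X)<-\delta\}+d\,\mathbb P\{|f(X)|\le\delta\},\qquad 0\le\delta<1 .$$
Its minimum $L_d^*$ is attained by the function $f^*$ that equals $-1$ where $\eta<d$, equals $1$ where $\eta>1-d$, and vanishes elsewhere (Chow, 1970; Herbei and Wegkamp, 2006).

Bartlett and Wegkamp (2008) introduced the convex surrogate
$$\phi_d(z)=\max\{0,\ 1-z,\ 1-az\},\qquad a=(1-d)/d .$$
They showed that $f^*$ also minimizes $\mathbb E\phi_d(Yf(X))$, and that the excess $\phi_d$-risk
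$$\mathcal E(f)=\mathbb E\phi_d(Yf(X))-\mathbb E\phi_d(Yf^*(X))$$
satisfies $L_{d,1/2}(f)-L_d^*\le 2d\,\mathcal E(f)$ for $d<1/2$. The corresponding inequality for the ordinary hinge loss, $d=1/2$, is due to Zhang (2004). Bounds on $\mathcal E$ therefore carry over to the classification risk.

Let $\widehat f$ minimize $\sum_{i=1}^n\phi_d(Y_if(X_i))$ over a uniformly bounded class $\mathcal F$, where the $(X_i,Y_i)$ are independent copies of $(X,Y)$. Suppose that $\log N(\varepsilon,L_\infty,\mathcal F)\le A\varepsilon^{-p}$ with $p\le2$, and that $\eta(X)$ is within $t$ of $d$ or $1-d$ with probability $O(t^\alpha)$. Theorem 12 of Bartlett and Wegkamp (2008) states that
$$\mathbb E\,\mathcal E(\widehat f)\le 2\inf_{f\in\mathcal F}\mathcal E(f)+C'n^{-1/(1/\kappa+p)},\qquad \kappa=\frac{1+\alpha}{2+\alpha}.\tag{1}$$
The proof covers $\mathcal F$ at a single scale. So does the recent oracle inequality of Zhang et al. (2025), which gives the same exponent in this setting.

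The best general rate that we know of comes from chaining combined with localization of the variance (Massart and Nédélec, 2006; Koltchinskii, 2006). For $p<2$, it is
$$n^{-\frac{1+\alpha}{2+\alpha+p\alpha/2}}.\tag{2}$$
For the hinge loss, see Steinwart and Scovel (2007), Tarigan and van de Geer (2008) and, when $\alpha=\infty$, Blanchard et al. (2008). Lecué (2007) found the optimal remainder for finite classes, which is of order $n^{-\kappa}$ when the approximation error is small. If $\alpha>0$, both (1) and (2) are polynomially slower than this for every $p>0$.

We show that the correct remainder in (1) is
$$r_n=\begin{cases}n^{-\kappa}&\text{if }p<1/\kappa,\\ n^{-\kappa}\log n&\text{if }p=1/\kappa,\\ n^{-1/p}&\text{if }p>1/\kappa.\end{cases}\tag{3}$$
Thus the rate for finite classes persists for all $p<(2+\alpha)/(1+\alpha)$. The rate (3) is polynomially faster than (2) whenever $\alpha>0$ and $0<p<2$. For $p=1$ and $\alpha=2$, the exponents in (1), (2) and (3) are $3/7$, $3/5$ and $3/4$. For $p=1$ and $\alpha=\infty$, the three rates are $n^{-1/2}$, $n^{-2/3}$ and $n^{-1}\log n$. Up to logarithms, (3) also holds under the weaker uniform $L_2$ entropy condition from which (2) is often derived.

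Section 2 decomposes the excess loss into increments, each of which inherits the margin condition at its own scale. In Section 3, we use this to bound the remainder by an integral of $\min\{1,n^{-1}\log N(\varepsilon)\}^\kappa$. Section 4 shows that no estimator with values in the convex hull of $\mathcal F$ improves on this integral in the worst case. It also shows that the integral is the worst-case order of the excess classification risk of $\widehat f$ when $f^*\in\mathcal F$. In Section 5, we show that an estimator that may leave the convex hull attains $n^{-\kappa}$ for every $p$.

## 2. Monotone Decomposition of the Excess Loss

Throughout, $\mathcal F$ is a countable class of measurable functions with $\|f\|_\infty\le B$, where $B\ge1$. We write
$$g_f(x,y)=\phi_d(yf(x))-\phi_d(yf^*(x)),\qquad \Delta(x)=|\eta(x)-d|\wedge|\eta(x)-(1-d)|,$$
and $\mathbb E_x$ for expectation over the label $Y$ given $X=x$.

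Let $N_n(\varepsilon)$ be the maximum, over sets $S\subset\mathcal X$ of at most $2n$ points, of the number of closed $\varepsilon$-balls needed to cover $\mathcal F$ in the supremum norm on $S$. This number is finite, and $N_n(\varepsilon)\le N(\varepsilon,L_\infty,\mathcal F)$.

We call a function $h:S\times\{-1,1\}\to[-1,1]$ *admissible* on $S$ if
$$\mathbb E_xh(x,Y)\ge\Delta(x)\,\mathbb E_x|h(x,Y)|\qquad\text{for all }x\in S.$$

**Proposition 1** *Let $S\subset\mathcal X$ have at most $2n$ points. There are classes $\mathcal G_1,\mathcal G_2,\ldots$ of functions admissible on $S$, with*
$$\log|\mathcal G_j|\le\sum_{k=1}^j\log N_n(B2^{-k}),$$
*such that every $f\in\mathcal F$ has a representation*
$$g_f=4aB\sum_{j\ge1}2^{-j}h_j\quad\text{on }S\times\{-1,1\},\qquad h_j\in\mathcal G_j .$$

In ordinary chaining, successive approximations to $f$ oscillate, and the increments of the loss can have means of either sign. Here we use nested brackets, as in Ossiander (1987), and select the point of each bracket nearest to $f^*$. The approximations then travel from $f^*$ to $f$ without turning back. A related one-step device, which passes to the lower end of a bracket of losses, appears in Zhivotovskiy (2017).

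We first show that any step away from $f^*$ satisfies the required inequality. This extends Lemma 9 of Bartlett and Wegkamp (2008), which treats steps that start at $f^*$.

**Lemma 2** *Suppose that $u$ lies between $f^*(x)$ and $v$, endpoints included. Then $D=\phi_d(Yv)-\phi_d(Yu)$ satisfies $\mathbb E_xD\ge\Delta(x)\mathbb E_x|D|$.*

**Proof** Put $\eta=\eta(x)$, $r(z)=\mathbb E_x\phi_d(Yz)$ and $m(z)=\mathbb E_x|\phi_d'(Yz)|$. Since $1+a=1/d$,
$$r'(z)=\begin{cases}-a\eta&\text{if }z<-1,\\ (d-\eta)/d&\text{if }-1<z<0,\\ (1-d-\eta)/d&\text{if }0<z<1,\\ a(1-\eta)&\text{if }z>1.\end{cases}\tag{4}$$
For $|z|>1$, we have $|r'|=m$. For $0<|z|<1$, we have $|r'|\ge\Delta(x)/d$ and $m\le a\le1/d$. As $\Delta\le1$, it follows that $|r'|\ge\Delta(x)m$ almost everywhere.

The convex function $r$ is minimized at $f^*(x)$, so it is nondecreasing along the segment $I$ from $u$ to $v$. Hence
$$\mathbb E_xD=\int_I|r'|\ge\Delta(x)\int_Im\ge\Delta(x)\mathbb E_x|D|.\qquad\blacksquare$$

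**Proof [Proof of Proposition 1]** Let $\varepsilon_j=B2^{-j}$, and fix a minimal $\varepsilon_j$-cover of $\mathcal F$ on $S$ for each $j\ge1$. Given $f$, choose a center $c_j$ of that cover within $\varepsilon_j$ of $f$. For $x\in S$, define
$$I_0(x)=[-B,B],\qquad I_j(x)=I_{j-1}(x)\cap[c_j(x)-\varepsilon_j,\ c_j(x)+\varepsilon_j].$$
These intervals are nested and contain $f(x)$. Let $f_j(x)$ be the point of $I_j(x)$ nearest to $f^*(x)$. Then $f_0=f^*$ and $f_j\to f$ on $S$.

Since $f_j(x)\in I_{j-1}(x)$, the point $f_{j-1}(x)$ lies between $f^*(x)$ and $f_j(x)$, and $|f_j(x)-f_{j-1}(x)|\le2\varepsilon_{j-1}=4B2^{-j}$. The loss $\phi_d$ has Lipschitz constant $a$, so Lemma 2 shows that
$$h_j(x,y)=\frac{\phi_d(yf_j(x))-\phi_d(yf_{j-1}(x))}{4aB2^{-j}}$$
is admissible. The representation follows by telescoping. Let $\mathcal G_j$ consist of all the functions $h_j$ obtained in this way. Each is determined by $c_1,\ldots,c_j$, which gives the bound on $|\mathcal G_j|$. ■

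## 3. The Margin Condition, an Entropy Integral, and Fast Rates

We use the following form of the margin condition of Tsybakov (2004) and Herbei and Wegkamp (2006).

**Definition 3** *Let $0\le\alpha\le\infty$ and $0<\tau\le1$. A distribution satisfies $M(\alpha,\tau)$ if*
$$\mathbb P\{\Delta(X)<t\}\le(t/\tau)^\alpha\qquad\text{for }0<t<\tau .$$

The condition is empty for $\alpha=0$. For $\alpha=\infty$, it says that $\Delta(X)\ge\tau$ almost surely, and we set $\kappa=1$. The condition of Bartlett and Wegkamp (2008, Definition 6) with constant $c$ implies $M(\alpha,(2c)^{-1/\alpha})$. Conversely, $M(\alpha,\tau)$ implies their condition with $c=\tau^{-\alpha}$.

For $0\le s\le1$, define
$$\psi_s(u)=\min\{1,\ u^{1/2},\ s^{1-2\kappa}u^\kappa\},$$
where the last entry is omitted if $s=0$. This function is nondecreasing and concave, and it vanishes at zero, so it is subadditive. It equals 1 for $u\ge1$. Moreover,
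$$\psi_1(u)=\min\{1,u\}^\kappa,\qquad \psi_s\le\psi_{ss'}\le\psi_s/s'\quad\text{for }0<s'\le1 .\tag{5}$$

**Theorem 4** *Assume $M(\alpha,\tau)$. Let $H:(0,B]\to[1,\infty]$ be nonincreasing, with $\log N_n(\varepsilon)\le H(\varepsilon)$. For $0\le\theta\le1$, put*
$$J=\int_0^B\psi_{\theta\tau}\Big(\frac{H(\varepsilon)}n\Big)\,d\varepsilon .$$
*There is an absolute constant $C$ such that the empirical $\phi_d$-risk minimizer $\widehat f$ over $\mathcal F$ satisfies*
$$\mathbb E\,\mathcal E(\widehat f)\le(1+\theta)\inf_{f\in\mathcal F}\mathcal E(f)+CaJ .$$
*Furthermore, for each $t>0$, with probability at least $1-2e^{-t}$,*
$$\mathcal E(\widehat f)\le(1+\theta)\inf_{f\in\mathcal F}\mathcal E(f)+Ca\{J+B\psi_{\theta\tau}(t/n)\}.$$

The estimator does not depend on $\alpha$, $\tau$, $\theta$ or $H$. The proof symmetrizes the empirical process while keeping a negative drift, as in Liang et al. (2015). The next lemma shows that, for an admissible function, this drift absorbs the variance except at points where $\Delta$ is small.

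**Lemma 5** *Let $h$ be admissible on $\{\xi_0,\xi_1\}$. Let $(X,X')$ equal $(\xi_0,\xi_1)$ or $(\xi_1,\xi_0)$ with probability $1/2$ each, and draw their labels $Y,Y'$ according to $\eta$. For $0\le\theta\le 1$ and $0<\lambda\le1/2$, the variable $Z=(1-\theta/4)h(X',Y')-h(X,Y)$ satisfies*
$$\log\mathbb Ee^{\lambda Z}\le2\lambda^2\sum_{b=0}^1\mathbf 1[\theta\Delta(\xi_b)<16\lambda].$$

**Proof** Write $m_b=\mathbb E_{\xi_b}|h(\xi_b,Y)|\le1$. Admissibility and $h^2\le|h|$ give
$$\mathbb EZ\le-\frac\theta8\sum_b\Delta(\xi_b)m_b,\qquad \mathbb EZ^2\le2\sum_bm_b .$$
Since $|\lambda Z|\le1$, we have $e^{\lambda Z}\le1+\lambda Z+\lambda^2Z^2$. Therefore
$$\log\mathbb Ee^{\lambda Z}\le\sum_bm_b\{2\lambda^2-\lambda\theta\Delta(\xi_b)/8\}.$$
Each term is at most $2\lambda^2$, and is nonpositive if $\theta\Delta(\xi_b)\ge16\lambda$. ■

**Proof [Proof of Theorem 4]** Write $s=\theta\tau$ and $\psi=\psi_s$. Since $\mathcal E(\widehat f)\le2aB$, we may assume that $t\le n$.

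For $0<u\le1$, let
$$v(u)=u/\psi(u)=\max\{u^{1/2},\ s^{2\kappa-1}u^{1-\kappa}\},$$
again omitting the last entry if $s=0$. The function $v$ is nondecreasing, takes values in $(0,1]$, and satisfies
$$v(u)^2\,\mathbb P\{\theta\Delta(X)<v(u)\}\le u .\tag{6}$$
Indeed, if $u\ge s^2$, then $v(u)^2=u$. If $u<s^2$ and $\alpha<\infty$, then $v(u)^{2+\alpha}=s^\alpha u$ and the probability is at most $(v(u)/s)^\alpha$. If $u<s^2$ and $\alpha=\infty$, then $v(u)=s$ and the probability is zero.

*Symmetrization.* Let $\mathbb P_n$ and $\mathbb P_n'$ be the empirical measures of the sample and of an independent copy, and put
$$V=\frac1{4aB}\sup_{f\in\mathcal F}\{(1-\theta/4)\mathbb P_n'-\mathbb P_n\}g_f .$$
We can generate the two samples as follows. First draw $2n$ independent copies $\xi=(\xi_{i,0},\xi_{i,1})_{i\le n}$ of $X$. Then order each pair at random to obtain $(X_i,X_i')$, and finally draw the labels.

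Given $\xi$, apply Proposition 1 to these points. It yields $V\le\sum_{j\ge1}2^{-j}V_j$, where
$$V_j=\max_{h\in\mathcal G_j}\{(1-\theta/4)\mathbb P_n'-\mathbb P_n\}h\le2,\qquad \log|\mathcal G_j|\le H_j:=\sum_{k=1}^jH(B2^{-k}).$$

*A single scale.* Set $u_j=(H_j+t)/n$ and $\mu=nv(t/n)/16$. We claim that there are measurable functions $U_j(\xi)$ with
$$\mathbb E\big[e^{\mu(V_j-32\psi(u_j))}\,\big|\,\xi\big]\le U_j(\xi),\qquad\mathbb EU_j\le1 .\tag{7}$$
If $u_j>1$, take $U_j=1$. Otherwise, put $\lambda=v(u_j)/16$ and $q=\mu/(n\lambda)\in(0,1]$. Let $M$ count the entries of $\xi$ at which $\theta\Delta<v(u_j)$. Bounding a maximum by a sum and applying Lemma 5 to the $n$ conditionally independent pairs, we obtain
$$\mathbb E[e^{n\lambda V_j}|\xi]\le\exp(H_j+2\lambda^2M).$$
Now $32n\lambda\psi(u_j)=2nu_j$, and $y^q\le1-q+qy$ for $y\ge0$. So the first part of (7) holds with
$$U_j=1-q+q\exp(H_j-2nu_j+2\lambda^2M).$$
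The variable $M$ is binomial with $2n$ trials, and $e^{2\lambda^2}-1\le4\lambda^2$. By (6),
$$\mathbb Ee^{2\lambda^2M}\le\exp\big(8n\lambda^2\,\mathbb P\{\theta\Delta(X)<v(u_j)\}\big)\le e^{nu_j/32}.$$
Since $H_j\le nu_j$, we get $\mathbb EU_j\le1$.

*Summing the scales.* Let $R=32\sum_j2^{-j}\psi(u_j)$. By convexity of the exponential and (7), we have $\mathbb E[e^{\mu(V-R)}|\xi]\le\sum_j2^{-j}U_j(\xi)$. Neither side involves the classes $\mathcal G_j$, so these need not depend measurably on $\xi$. It follows that $\mathbb Ee^{\mu(V-R)}\le1$. Subadditivity of $\psi$ and monotonicity of $H$ give
$$R\le32\psi(t/n)+32\sum_{k\ge1}2^{1-k}\psi\Big(\frac{H(B2^{-k})}n\Big)\le32\psi(t/n)+\frac{128J}B .\tag{8}$$

*The oracle inequality.* Define
$$W=\sup_{f\in\mathcal F}\frac{(1-\theta/4)\mathcal E(f)-\mathbb P_ng_f}{4aB},\qquad W'=\sup_{f\in\mathcal F}\frac{(1-\theta/4)\mathbb P_ng_f-\mathcal E(f)}{4aB}.$$
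Integrating out either sample in $V$ and using Jensen's inequality, we find that $\mathbb Ee^{\mu(W-R)}\le1$ and $\mathbb Ee^{\mu(W'-R)}\le1$. Hence each of $W$ and $W'$ has mean at most $R$, and exceeds $R+t/\mu=R+16\psi(t/n)$ with probability at most $e^{-t}$.

For every $f\in\mathcal F$, the inequality $\mathbb P_ng_{\widehat f}\le\mathbb P_ng_f$ implies
$$\mathcal E(\widehat f)\le\frac{\mathcal E(f)+4aBW'}{(1-\theta/4)^2}+\frac{4aBW}{1-\theta/4}.$$
As $(1-\theta/4)^{-2}\le1+\theta$, the probability bound follows from (8). For the bound in expectation, take $t=1$ and note that $B\psi(1/n)\le J$ because $H\ge1$. ■

If $\widehat f$ minimizes the empirical average only to within $\zeta$, the last step gives the same bounds with an extra term $2\zeta$.

**Corollary 6** *Assume $M(\alpha,\tau)$, and let $p>0$, $0<\theta\le1$ and $n\ge2$.*

*(i) If $\log N(\varepsilon,L_\infty,\mathcal F)\le A\varepsilon^{-p}$ for all $\varepsilon>0$, or merely $\log N_n(\varepsilon)\le A\varepsilon^{-p}$, then*
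$$\mathbb E\,\mathcal E(\widehat f)\le(1+\theta)\inf_{f\in\mathcal F}\mathcal E(f)+C'r_n,$$
*where $r_n$ is given by (3) and $C'$ depends only on $A,B,p,d,\alpha,\tau$ and $\theta$.*

*(ii) If instead $\log N(\varepsilon,L_2(Q),\mathcal F)\le A\varepsilon^{-p}$ for all $\varepsilon>0$ and all empirical measures $Q$, the same holds with $r_n\log^2n$ in place of $r_n$.*

**Proof** For (i), take $H(\varepsilon)=(A\vee B^p)\varepsilon^{-p}$. By (5), $J$ is at most a constant times
$$n^{-1/p}+n^{-\kappa}\int_{n^{-1/p}}^B\varepsilon^{-p\kappa}\,d\varepsilon=O(r_n).$$

For (ii), we use two standard inequalities for the fat-shattering dimension (Anthony and Bartlett, 1999, Theorems 12.10 and 12.8). For $0<\varepsilon\le B$ and an absolute constant $C_0$,
$$\operatorname{fat}_{\mathcal F}(16\varepsilon)\le8\sup_Q\log N(\varepsilon,L_1(Q),\mathcal F),\qquad \log N_n(\varepsilon)\le C_0\{1+\operatorname{fat}_{\mathcal F}(\varepsilon/4)\}\log^2\frac{2nB}\varepsilon .$$
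We may therefore take $H(\varepsilon)=A'\varepsilon^{-p}\log^2n$ for $\varepsilon\ge1/n$, with $A'$ depending on $A,B,p$, and $H=\infty$ otherwise. The range $\varepsilon<1/n$ contributes at most $1/n$ to $J$. On the remaining range, use $\psi_1(bu)\le b\psi_1(u)$ for $b\ge1$ and the calculation in (i). ■

**Remark 7** *Consider the two examples of Bartlett and Wegkamp (2008, Remark 15). A Hölder ball of smoothness $\beta$ on a bounded convex subset of $\mathbb R^D$ has $p=D/\beta$. The remainder is $n^{-\kappa}$ as soon as $\beta>\kappa D$, whereas (1) and, for $\alpha>0$, (2) approach this rate only as $\beta\to\infty$. A fixed ball in a Gaussian reproducing kernel Hilbert space on $[0,1]^D$ has polylogarithmic entropy. The norm-constrained support vector machine with a reject option thus has remainder $n^{-\kappa}$, with no logarithmic factor. Both classes are separable in $L_\infty$, which serves in place of countability.*

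**Remark 8** *At $\theta=0$, the quantity $J$ is a truncated Dudley integral. For a finite class, optimizing over $\theta$ recovers the form of the remainder found by Lecué (2007) for $d=1/2$. At $\alpha=\infty$ and $\theta=1$, the integrand is linear in the entropy until it is truncated. An entropy potential of this kind is used for realizable online regression by Doron-Arad et al. (2026).*

## 4. Lower Bounds

In this section, we fix $0<\alpha\le\infty$, $0<\tau\le d/12$ and a nonincreasing function $H:(0,1]\to[2,\infty)$. Put
$$J_{n,\theta}=\int_0^1\psi_\theta\Big(\frac{H(\varepsilon)}n\Big)\,d\varepsilon .$$
By (5), this is within a factor $1/\tau$ of the integral in Theorem 4 with $B=1$. We call $\mathcal F$ an *$H$-class* if it is a countable class of $[-1,1]$-valued functions with $\log N(\varepsilon,L_\infty,\mathcal F)\le H(\varepsilon)$ for $0<\varepsilon\le1$. The constant $c>0$ below depends only on $d$ and $\alpha$.

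**Theorem 9** *There is an $H$-class $\mathcal F$ on a countable space with the following property. For every $n\ge1$, every $0\le\theta\le1$ and every estimator $\widetilde f$ with values in the convex hull of $\mathcal F$, some distribution satisfying $M(\alpha,\tau)$ has*
$$\mathbb E\,\mathcal E(\widetilde f)\ge(1+\theta)\inf_{f\in\mathcal F}\mathcal E(f)+cJ_{n,\theta}.$$

For the empirical minimizer, the lower bound also holds for the classification risk, and it does not rely on approximation error.

**Theorem 10** *There is an $H$-class $\mathcal F'$ on a countable space with the following property. For every $n\ge1$, there is a distribution satisfying $M(\alpha,\tau)$, with $f^*\in\mathcal F'$, such that with probability at least $c$, every empirical $\phi_d$-risk minimizer $\widehat f$ over $\mathcal F'$ has*
$$L_{d,\delta}(\widehat f)-L_d^*\ge cJ_{n,1}\qquad\text{for all }0\le\delta<1 .$$

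**Remark 11** *For $H(\varepsilon)=2\varepsilon^{-p}$, the integral $J_{n,1}$ is of order $r_n$. All three cases of (3), including the logarithm, are therefore sharp. These are worst-case statements. The classes do not depend on $n$, but the distributions do, and particular classes may allow faster rates.*

Both theorems use the same construction. For $k\ge0$, let $m_k=4^k$, and let $\gamma_k$ be the length of $\{\varepsilon\in(0,1]:m_k\le H(\varepsilon)<m_{k+1}\}$. Then $\sum_k\gamma_k=1$. Since $\psi_\theta(4u)\le4\psi_\theta(u)$, all sufficiently large $K$ satisfy
$$\sum_{k\le K}\gamma_k\psi_\theta(m_k/n)\ge J_{n,\theta}/8 .\tag{9}$$

A *triple of level $k$* is $(k,i,e)$ with $1\le i\le m_k$ and $e\in\{0,1\}$. Let $\mathcal X$ consist of the finite sets of triples that contain at most one triple of each level. For an array $\omega=(\omega_{k,i})$ with entries in $[0,1]$, define
$$f_\omega(x)=1-\sum_{(k,i,e)\in x}\gamma_k(1-|\omega_{k,i}-e|)\in[0,1].$$
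Let $\mathcal F$ consist of the $f_\omega$ for which $\omega$ is binary and has finitely many nonzero entries. The map $\omega\mapsto f_\omega$ is affine, so every element of the convex hull of $\mathcal F$ has the form $f_\omega$.

If $m_l\le H(\varepsilon)<m_{l+1}$, then $\sum_{k>l}\gamma_k\le\varepsilon$ because $H$ is nonincreasing. Arrays that agree up to level $l$ thus give functions within $\varepsilon$ of each other, and
$$N(\varepsilon,L_\infty,\mathcal F)+1\le2^{(4^{l+1}-1)/3}+1\le e^{\max\{2,4^l\}}\le e^{H(\varepsilon)} .\tag{10}$$
In particular, $\mathcal F$ is an $H$-class.

All our distributions have $\eta>1-d$, so that $f^*\equiv1$ and $\eta=1-d+\Delta$. For $[0,1]$-valued $f$, we then have
$$g_f(x,y)=(1-f(x))\chi(y),\qquad \chi(1)=1,\quad\chi(-1)=-a,\qquad\mathbb E_x\chi(Y)=\Delta(x)/d .\tag{11}$$

To verify the margin condition, we use the following weights. Given numbers $z_k\in(0,1]$, put
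$$w=\frac{1-4^{1-2\kappa}}{32},\qquad w_k=wz_k^{2\kappa-1},\qquad t_k=z_k^{1-\kappa}.\tag{12}$$
Then $w>0$, $w_kt_k=wz_k^\kappa$ and $w_kt_k^2=wz_k$. Over any set of levels on which $z_k$ is proportional to $4^k$, summing a geometric series gives
$$\sum_kw_k\le\frac1{32},\qquad\sum_{k:\,\tau t_k<t}w_k\le(t/\tau)^\alpha\quad\text{for }0<t<\tau .\tag{13}$$
Here we used that $w_k=wt_k^\alpha$ if $\alpha<\infty$, and $t_k=1$ if $\alpha=\infty$.

**Proof [Proof of Theorem 9]** We apply Assouad's method (Tsybakov, 2009, Chapter 2) to two families of distributions. Put $\rho=2\theta/(1+2\theta)$, so that $2\theta/3\le\rho\le\min\{2\theta,2/3\}$.

Let $\mathcal K$ be a finite set of levels, and let $P_\sigma$ be distributions indexed by the binary arrays $\sigma$ on these levels. Suppose that they have the following two properties.

(a) Only levels in $\mathcal K$ occur in $X$, and there are $b_k>0$ and $\rho_k\in[\rho,1]$ such that
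$$\frac1d\,\mathbb E_\sigma\,\Delta(X)\mathbf 1[(k,i,e)\in X]=\frac{b_k}{2m_k}\times\begin{cases}1-\rho_k&\text{if }e=\sigma_{k,i},\\1+\rho_k&\text{otherwise.}\end{cases}$$

(b) If $\sigma$ and $\sigma'$ differ in one entry, the squared Hellinger distance $\sum(\sqrt{P_\sigma}-\sqrt{P_{\sigma'}})^2$ is at most $1/(16n)$.

By (a) and (11), the excess risk under $P_\sigma$ is
$$\mathcal E_\sigma(f_\omega)=\sum_{k\in\mathcal K}\frac{\gamma_kb_k}{2m_k}\sum_{i=1}^{m_k}\big(1-\rho_k+2\rho_k|\omega_{k,i}-\sigma_{k,i}|\big).$$
This is minimized by $f_\sigma\in\mathcal F$, where $\sigma$ is extended by zeros.

By (b), the laws of the sample under neighboring arrays have total variation distance at most $1/4$. Writing $\widetilde f=f_{\widetilde\omega}$, we deduce that the average of $\mathbb E_\sigma|\widetilde\omega_{k,i}-\sigma_{k,i}|$ over $\sigma$ is at least $3/8$. Since $\theta(1-\rho_k)\le\theta(1-\rho)=\rho/2\le\rho_k/2$, some $\sigma$ satisfies
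$$\mathbb E_\sigma\mathcal E_\sigma(\widetilde f)-(1+\theta)\mathcal E_\sigma(f_\sigma)\ge\sum_{k\in\mathcal K}\frac{\gamma_kb_k}2\Big\{\frac{3\rho_k}4-\theta(1-\rho_k)\Big\}\ge\frac18\sum_{k\in\mathcal K}\gamma_kb_k\rho_k .\tag{14}$$

Now split the levels $k\le K$ according to whether $m_k\le n\theta^2$. Let $\mathcal K$ be a part that carries at least half of the sum in (9).

*Case 1: $m_k\le n\theta^2$ on $\mathcal K$.* We perturb the labels. Use (12) with $z_k=m_k/(n\theta^2)$. For each $k\in\mathcal K$, with probability $w_k$ let $X$ consist of a single uniformly chosen triple of level $k$. Set
$$\eta(\{(k,i,e)\})=1-d+\tfrac14dt_k(1\mp\rho),$$
with the minus sign when $e=\sigma_{k,i}$. Put the remaining mass on the empty set, and let $\eta=1$ at all other points.

At level $k$, we have $\tau t_k\le dt_k/12\le\Delta\le d/2$, so (13) gives $M(\alpha,\tau)$. Property (a) holds with $b_k=w_kt_k/4$ and $\rho_k=\rho$.

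Changing $\sigma_{k,i}$ moves $\eta$ by $dt_k\rho/2$ on a set of mass $w_k/m_k$, on which $\eta(1-\eta)\ge d/4$. The squared Hellinger distance is bounded by the chi-squared divergence, which is at most
$$\frac{w_k}{m_k}\,dt_k^2\rho^2=\frac{dw\rho^2}{n\theta^2}\le\frac{2w}n\le\frac1{16n}.$$
This proves (b). Finally, $b_k\rho_k\ge w\theta z_k^\kappa/6\ge w\psi_\theta(m_k/n)/6$.

*Case 2: $m_k>n\theta^2$ on $\mathcal K$.* We perturb the distribution of $X$. Let $\eta\equiv1$, so that $\Delta\equiv d$ and $M(\alpha,\tau)$ holds. Put $\rho_k=\min\{1,2(m_k/n)^{1/2}\}\ge\rho$.

With probability $127/128$, let $X$ be empty. Otherwise, let $X$ contain one triple of each level in $\mathcal K$. These are chosen independently, and $(k,i,e)$ has probability $(1\mp\rho_k)/(2m_k)$, with the minus sign when $e=\sigma_{k,i}$. Then (a) holds with $b_k=1/128$. The squared Hellinger distance in (b) equals
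$$\frac{(\sqrt{1+\rho_k}-\sqrt{1-\rho_k})^2}{128m_k}\le\frac{2\rho_k^2}{128m_k}\le\frac1{16n}.$$
Again, $b_k\rho_k\ge\psi_\theta(m_k/n)/128\ge w\psi_\theta(m_k/n)/6$.

In either case, (9) shows that the right side of (14) is at least $wJ_{n,\theta}/768$. ■

Theorem 10 is proved in Appendix A.

## 5. Rounded Discriminant Functions

The restriction on the estimator in Theorem 9 cannot be dropped. Since $f^*$ takes only the values $-1,0,1$, small fluctuations around these values can be rounded away, much as in the covering arguments for large margin classifiers (Anthony and Bartlett, 1999, Chapter 10). Write $\langle z\rangle=\min\{1,\max\{0,z\}\}$ and, for $0<\gamma<1/2$,
$$T_\gamma(z)=\operatorname{sgn}(z)\Big\langle\frac{|z|-\gamma}{1-2\gamma}\Big\rangle .$$

**Theorem 12** *Assume $M(\alpha,\tau)$, and let $0<\theta\le1$ and $\gamma=\theta/8$. Let $c_1,\ldots,c_N$, with $N\ge2$, be measurable functions that form a $\gamma$-cover of $\mathcal F$ in $L_\infty$. If $\check f$ minimizes the empirical $\phi_d$-risk over $T_\gamma\circ c_1,\ldots,T_\gamma\circ c_N$, then, for an absolute constant $C$,*
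$$\mathbb E\,\mathcal E(\check f)\le(1+\theta)\inf_{f\in\mathcal F}\mathcal E(f)+Ca\,\psi_{\theta\tau}\Big(\frac{\log N}n\Big).$$

**Proof** Suppose that $|z'-z|\le\gamma$. Then
$$\langle T_\gamma(z')\rangle=\Big\langle\frac{z'-\gamma}{1-2\gamma}\Big\rangle\le\frac{\langle z\rangle}{1-2\gamma},\qquad 1-\langle T_\gamma(z')\rangle=\Big\langle\frac{1-\gamma-z'}{1-2\gamma}\Big\rangle\le\frac{1-\langle z\rangle}{1-2\gamma}.$$
As $T_\gamma$ is odd, the same bounds relate $\langle-T_\gamma(z')\rangle$ to $\langle-z\rangle$. Integrating (4) at a fixed $x$ gives
$$r(z)-r(f^*)\ge\frac{|1-d-\eta|}d\,\big|\langle z\rangle-\langle f^*\rangle\big|+\frac{|d-\eta|}d\,\big|\langle-z\rangle-\langle-f^*\rangle\big|,$$
with equality when $|z|\le1$. Since $\langle\pm f^*\rangle\in\{0,1\}$ and $|T_\gamma|\le1$, we conclude that $\mathcal E(T_\gamma\circ c_j)\le\mathcal E(f)/(1-2\gamma)$ whenever $\|c_j-f\|_\infty\le\gamma$.

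Apply Theorem 4 to the rounded class, with $B=1$, $H=2\log N$ and $\theta/2$ in place of $\theta$. The claim follows from (5), subadditivity of $\psi_{\theta\tau}$, and $(1+\theta/2)/(1-\theta/4)\le1+\theta$. ■

**Remark 13** *For fixed $\theta>0$, this estimator has remainder $O(n^{-\kappa})$ on every class that is totally bounded in $L_\infty$. Together with Theorem 10, this shows that empirical $\phi_d$-risk minimization can be polynomially suboptimal for the classification risk when $p>1/\kappa$. Computing $\check f$ requires a search over a cover, however, whereas $\widehat f$ solves a convex problem when $\mathcal F$ is convex.*

## Appendix A. Proof of Theorem 10

Add a point $x_0$ to the space of Section 4, and extend each $f_\omega\in\mathcal F$ by $f_\omega(x_0)=-1$. Let $\mathcal F'$ consist of these functions and the constant function 1. By (10), it is an $H$-class. We show that what the functions $f_\omega$ gain by fitting the noise can outweigh their error at $x_0$.

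Choose $K$ so that $m_K\ge n$ and (9) holds with $\theta=1$. Use (12) with $z_k=\min\{1,m_k/n\}$, and put
$$\Gamma=\sum_{k\le K}\gamma_kz_k^\kappa\in[J_{n,1}/8,\,1],\qquad c_0=\frac12\Big(\frac w{32a}\Big)^2,\qquad\pi=\frac{c_0dw\Gamma}{16}.$$
Define the distribution as follows.

- For each $k$ with $m_k<n$, with probability $w_k$, the set $X$ consists of one uniformly chosen triple of level $k$, and $\eta=1-d+dt_k/4$.
- With probability $w$, the set $X$ consists of independent uniformly chosen triples, one for each level $k\le K$ with $m_k\ge n$, and $\eta=1-d+d/4$. At these levels, $w_k=w$ and $t_k=1$.
- With probability $\pi$, we have $X=x_0$.

The remaining mass is on the empty set, and $\eta=1$ wherever it has not been specified. By (13), this is a probability distribution that satisfies $M(\alpha,\tau)$. Also, $f^*\equiv1\in\mathcal F'$.

For each $k\le K$, the set $X$ contains a triple $(k,i,e)$ of level $k$ with probability $w_k$. Given this event, $(i,e)$ is uniform and independent of $Y$, and $\chi(Y)$ has mean $t_k/4$.

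Let $S_{k,i,e}$ be the sum of $\chi(Y_l)$ over the observations with $(k,i,e)\in X_l$, and let $N_0$ count the observations at $x_0$. By (11) and $\phi_d(-1)=1/d$,
$$\min_\omega n\mathbb P_ng_{f_\omega}=\frac{N_0}d-G,\qquad G=\sum_{k\le K}\gamma_kG_k,\qquad G_k=-\sum_{i=1}^{m_k}\min\{S_{k,i,0},S_{k,i,1}\}.\tag{15}$$

We first bound $\mathbb EG$ from below. Fix $(k,i)$ and write $S_e=S_{k,i,e}$. The number $N$ of observations that contain $(k,i,0)$ or $(k,i,1)$ is binomial, with mean
$$\nu=nw_k/m_k\le w/t_k^2 .$$
Given which observations these are, and given their labels, $S_0-S_1$ is a Rademacher sum with $N$ coefficients of modulus at least 1.

Hölder's inequality gives $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}$ for any nonzero bounded $U$. We apply this first to the Rademacher sum, for which $\mathbb EU^4\le3(\mathbb EU^2)^2$, and then to $\sqrt N$. This yields
$$\mathbb E|S_0-S_1|\ge\mathbb E\sqrt{N/3}\ge\frac\nu{\sqrt{3(1+\nu)}}\ge\frac{\nu t_k}2 .$$
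Since $\mathbb E(S_0+S_1)=\nu t_k/4$ and $-2\min\{S_0,S_1\}=|S_0-S_1|-S_0-S_1$, we obtain $\mathbb EG_k\ge m_k\nu t_k/8=nwz_k^\kappa/8$. Hence
$$\mathbb EG\ge nw\Gamma/8 .$$

Next, we bound the second moment. We have $\|S_e\|_2\le a\sqrt{\nu/2}+\nu t_k/8\le a/t_k$. If $m_k<n$, it follows that $\|G_k\|_2\le2am_k/t_k=2anz_k^\kappa$. If $m_k\ge n$, then $z_k=1$ and $|G_k|\le an$, so again $\|G_k\|_2\le2anz_k^\kappa$. Therefore $\|G\|_2\le2an\Gamma$.

By the Cauchy–Schwarz inequality, $\mathbb EG/2\le\|G\|_2\,\mathbb P\{G>\mathbb EG/2\}^{1/2}$, and so
$$\mathbb P\{G>nw\Gamma/16\}\ge\frac{(\mathbb EG)^2}{4\mathbb EG^2}\ge2c_0 .$$
Markov's inequality gives $\mathbb P\{N_0/d\ge nw\Gamma/16\}\le c_0$. Thus the minimum in (15) is negative with probability at least $c_0$.

On this event, the constant function 1 is not an empirical minimizer, so $\widehat f(x_0)=-1$. Since $\eta(x_0)=1$, the point $x_0$ contributes $\pi$ to the excess classification risk, and every other point contributes a nonnegative amount. Consequently,
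$$L_{d,\delta}(\widehat f)-L_d^*\ge\pi\ge\frac{c_0dw}{128}\,J_{n,1}.\qquad\blacksquare$$

## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

P. L. Bartlett and M. H. Wegkamp. Classification with a reject option using a hinge loss. *Journal of Machine Learning Research*, 9:1823–1840, 2008.

G. Blanchard, O. Bousquet, and P. Massart. Statistical performance of support vector machines. *Annals of Statistics*, 36(2):489–531, 2008.

C. K. Chow. On optimum recognition error and reject tradeoff. *IEEE Transactions on Information Theory*, 16:41–46, 1970.

I. Doron-Arad, I. Mehalel, and E. Mossel. Online realizable regression and applications for ReLU networks. arXiv:2602.19172, 2026.

R. Herbei and M. H. Wegkamp. Classification with reject option. *Canadian Journal of Statistics*, 34(4):709–721, 2006.

V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Annals of Statistics*, 34(6):2593–2656, 2006.

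G. Lecué. Optimal rates of aggregation in classification under low noise assumption. *Bernoulli*, 13(4):1000–1022, 2007.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

P. Massart and É. Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5):2326–2366, 2006.

M. Ossiander. A central limit theorem under metric entropy with $L_2$ bracketing. *Annals of Probability*, 15(3):897–919, 1987.

I. Steinwart and C. Scovel. Fast rates for support vector machines using Gaussian kernels. *Annals of Statistics*, 35(2):575–607, 2007.

B. Tarigan and S. A. van de Geer. A moment bound for multi-hinge classifiers. *Journal of Machine Learning Research*, 9:2171–2185, 2008.

A. B. Tsybakov. Optimal aggregation of classifiers in statistical learning. *Annals of Statistics*, 32:135–166, 2004.

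A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

T. Zhang. Statistical behavior and consistency of classification methods based on convex risk minimization. *Annals of Statistics*, 32:56–85, 2004.

Z. Zhang, L. Shi, and D.-X. Zhou. Optimal convergence rates of deep neural network classifiers. arXiv:2506.14899, 2025.

N. Zhivotovskiy. Optimal learning via local entropies and sample compression. In *Conference on Learning Theory*, 2017.
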